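# Tight Price-of-Anarchy Bounds for Social Information Sharing in Routing Games with Small Travel Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Crowdsourcing platforms pool the information that travelers collect, but selfish travelers crowd onto the cheapest path. Li and Duan model this as a non-atomic routing game on $k$ parallel paths. Let $\delta$ bound the travel costs, relative to the value of a fully explored path. For $\delta\to0$ they state a price of anarchy (PoA) of $1/4$ for information restriction and $1/2$ for side payments. We raise both guarantees to $1$ in this limit. The first requires every unregulated equilibrium to have positive welfare, and we show that this is necessary. We also find the optimal rates. For $\delta<1/(k-1)$, the best worst-case PoA of side payments is exactly $(1-(k-1)\delta)/(1-\delta^2)$. If the unregulated welfare exceeds $2k\delta$, randomized access restriction guarantees a PoA arbitrarily close to $1-k\delta$ without money, reports or knowledge of preferences. Our main theorem covers all individually rational, incentive compatible and budget-balanced mechanisms, with arbitrarily many user types. Their best worst-case PoA is $1-\Theta\big(k\delta\ln k/\ln(1/\delta)\big)$ uniformly for $0<\delta\le1/k$, and it is $1-(k\ln k+o(1))\,\delta/\ln(1/\delta)$ for fixed $k$ as $\delta\to0$.

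## I. Introduction

Navigation and review services rely on travelers to report points of interest (PoIs) along their routes. The pooled reports are most useful when travelers spread over many routes. A single traveler has no noticeable effect on the pool, so she takes the cheapest one. A platform can respond by moving money between users or by withholding part of the pool.

We study the model of Li and Duan [1], in which users on $k$ parallel paths have private weights for the PoIs of different paths. They propose Adaptive Information Restriction (AIR) and Adaptive Side-Payment (ASP). For negligible travel costs they state PoA guarantees of $1/4$ and $1/2$, respectively [1, Theorems III.6 and IV.6]. Both algorithms take the distribution of preferences as input. We know of no stronger guarantees for this model.

The closest other work is by Li, Courcoubetis and Duan [2], whose main model has two paths, two scalar valuation types and arbitrary costs. They obtain a PoA of $1/2$ with either instrument and more than $0.7$ with both. They also obtain a PoA of $1$ with payments and homogeneous users. The observation that the two instruments complement each other is theirs.

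Steering a flow by prices is well understood [3], including under budget balance [2], [4]. The difficulty here is participation: a user may get almost nothing from the optimal flow and so cannot be made to share its cost. This connects the problem to the financing of excludable public goods by admission fees [5], [6].

Table I lists our guarantees. In it, $\sigma$ is the welfare of the worst unregulated equilibrium, and $\beta$ is any number in $(\delta,1/k)$.

**Table I. Main results**

| Instruments | Preference statistics needed | PoA guarantee | Conditions | Location |
|---|---|---|---|---|
| Access fractions, as in AIR | yes | $1-k\beta$ | $\sigma\ge k\beta$ | Proposition III.1 |
| Random path-by-path access | no | $1-k\beta$ | $\sigma>2k\delta$ | Theorem III.2 |
| Payments, as in ASP | yes | $\frac{1-(k-1)\delta}{1-\delta^2}$ | $\delta<\frac1{k-1}$ | Theorem IV.2 |
| Payments, access and reports | no | $1-\frac{(k\ln k+o(1))\delta}{\ln(1/\delta)}$ | $k$ fixed, $\delta\to0$ | Theorem IV.6 |

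The first two rows are nearly optimal: for $k\ge3$ and $\delta\le1/(16k)$, no non-monetary mechanism guarantees more than $1-(k-2)\delta$. The third row is exactly optimal for payments. The last row is asymptotically optimal among all mechanisms, including its constant. Thus, for fixed $k\ge3$, either instrument alone loses a fraction of order $\delta$, and combining them reduces the loss by a logarithmic factor.

Section II sets up the model. Sections III and IV treat non-monetary and monetary mechanisms, and Section V concludes.

## II. The Model and Preliminaries

A unit mass of users travels on $k\ge2$ parallel paths $P_1,\dots,P_k$. A flow is a probability vector $x$ on the paths. Path $P_j$ yields an amount $U(x_j)$ of PoIs, where $U$ is nonnegative, continuous, nondecreasing and concave. We scale so that $U(1)=1$. The travel costs are public and satisfy
$$0\le c_j\le\delta<\tfrac1{k-1},\qquad c_k=0.$$

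There are finitely many types. Type $i$ has mass $\eta_i>0$ and a probability vector of weights $W_i=(w_{i1},\dots,w_{ik})$. Put $a_j=\sum_i\eta_iw_{ij}$ and
$$u_i(x)=\sum_jw_{ij}U(x_j),\qquad G(x)=\sum_ja_jU(x_j),\qquad SW(x)=G(x)-c\cdot x .$$
Let $x^*$ maximize the concave function $SW$, with value $SW^*$. We write $e_j$ for the unit vectors, $\mathbf 1$ for the all-ones vector, and $x_{\min}=\min_jx_j$.

Concavity and $U(0)\ge0$ give
$$U(t+s\xi)\ge t+sU(\xi)\qquad(s,t\ge0,\ s+t\le1,\ 0\le\xi\le1).\tag{1}$$
In particular $U(t)\ge t$. Hence $x_{\min}\le u_i(x)\le1$ and
$$1\ge SW^*\ge SW(\mathbf 1/k)\ge\frac{1-(k-1)\delta}{k}>0.\tag{2}$$

**Definition II.1 (Mechanism and equilibrium).** Each user may receive a random ticket, with the same ticket distribution within every type. She then chooses a path and possibly a message. The mechanism gives her an amount $q_l\in[0,U(x_l)]$ of each path's PoIs and charges her $t\in\mathbb R$. These quantities depend only on her ticket, her action and the population's joint distribution of tickets and actions. On $P_j$, her payoff is
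$$\sum_lw_{il}q_l-c_j-t.$$
In an *equilibrium*, every user maximizes her payoff with that distribution held fixed. *Welfare* is the average payoff, so withheld information counts as lost. The *PoA* is the infimum of welfare$/SW^*$ over equilibria, and at least one equilibrium must exist.

A mechanism is *non-monetary* if $t=0$. AIR is the special case $q_l=\gamma_j(x)U(x_l)$ for users of $P_j$. A mechanism is *payment-only* if $q_l=U(x_l)$, as in ASP.

**Definition II.2.** As in [1], we require three properties.

- *Individual rationality (IR):* all equilibrium payoffs are nonnegative.
- *Incentive compatibility (IC):* in equilibrium, no type gains by acting as another type does.
- *Budget balance (BB):* the payments always average to zero.

IC holds for every mechanism in Definition II.1, because the rules never see a user's type. Non-monetary mechanisms also satisfy BB, and they satisfy IR because $P_k$ is free.

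Without a mechanism, the equilibria are the flows supported on zero-cost paths. The least welfare among them is
$$\sigma=\min_{j:\,c_j=0}\big(a_j+(1-a_j)U(0)\big).$$

**Lemma II.3.** *If $\sigma=0$, every non-monetary mechanism has PoA $0$.*

*Proof.* Take a flow $x$ on zero-cost paths with $G(x)=0$. Then $u_i(x)=0$ for all $i$, so access is worthless and nobody gains by deviating. ∎

The $1/4$ guarantee of [1] therefore also needs $\sigma>0$ if it is to cover every equilibrium. Our proofs use no result of [1].

## III. New Non-Monetary Mechanism: Quotas and Random Offers

Throughout this section, fix $\beta\in(\delta,1/k)$ and put $S=1-k\beta$. Once every path carries more than $\delta$, every user values full access above every travel cost. We therefore reserve a flow $\beta$ for each path and optimize the remaining mass $S$.

### A. Warm-up: Access Fractions for Known Average Preferences

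Write $[t]=\min\{1,\max\{0,t\}\}$.

**Mechanism 1 (Quotas).** Given a flow $z$, put $\varepsilon=(\beta-\delta)/k$ and $y=\beta\mathbf 1+Sz$. Users of $P_j$ receive the fraction $\gamma_j(x)$ of the pool, where
$$b_j(x)=\beta+\Big[\frac{x_{\min}-\delta}{\varepsilon}\Big](y_j-\beta),\qquad\gamma_j(x)=\Big[1-\frac{x_j-b_j(x)}{\varepsilon}\Big].$$

**Proposition III.1.** *Mechanism 1 has an equilibrium with $x_{\min}>\delta$. In every such equilibrium, type $i$ receives at least $(1-k\beta)u_i(z)$. If $\sigma\ge k\beta$, there are no other equilibria, and $z=x^*$ gives $PoA\ge1-k\beta$.*

*Proof.* At every flow, some path has $\gamma_j=1$. If $x_{\min}\le\beta$, the least used path does. Otherwise $b(x)=y$, and $x_j\le y_j$ for some $j$. Hence every equilibrium payoff is at least $u_i(x)-\delta$.

Suppose an equilibrium has $x_{\min}>\delta$. All payoffs are then positive, so no used path has $\gamma_j=0$. Thus $x_j<y_j+\varepsilon$ for all $j$. As $x$ and $y$ have the same total,
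$$x_j>y_j-(k-1)\varepsilon=\delta+\varepsilon+Sz_j.\tag{3}$$
By (1), $u_i(x)-\delta\ge Su_i(z)$.

For existence, replace $b(x)$ by $y$ and $u_i$ by $\max\{u_i,\delta+\varepsilon\}$. This auxiliary game has continuous payoffs, so it has an equilibrium by Kakutani's theorem. The argument above gives (3) for that equilibrium, and the two games coincide at flows satisfying (3).

Finally, suppose an equilibrium has $x_{\min}\le\delta$, so that $b_j(x)=\beta$ for all $j$. Let $O=\{j:x_j\ge\beta+\varepsilon\}$ carry mass $M$. Since
$$\delta+(k-1)(\beta+\varepsilon)=k\beta-\varepsilon<1,$$
the set $O$ is nonempty, and $1-M\le(k-1)(\beta+\varepsilon)$. Users on $O$ get no access. Their paths must therefore be free, and they must have $u_i(x)\le\delta$.

Let $x'$ be the restriction of $x$ to $O$, divided by $M$. By (1), these users have $u_i(x')\le\delta/M$. Consequently
$$\sigma\le G(x')\le\delta+(1-M)<k\beta.\qquad∎$$

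### B. Generalization: Random Offers for Unknown Preferences

Access fractions alone cannot cope with unknown preferences. Take $c=0$, $U(t)=t$ and positive weights. All users then rank paths by $\gamma_j$, so the equilibrium flows do not depend on the population. Any such flow has some $x_j\le1/k$, and letting $a_j\to1$ bounds the guarantee by $1/k$.

Path-by-path access removes this obstacle. Weights sum to one, so withholding the same *amount* from every path costs all types the same. We use this amount as a price against which users reveal their marginal values by their choice of path. The switching rule adapts proportional imitation [10], and the logarithmic potential in the proof is the one known from selection–mutation dynamics [11].

When $x_{\min}\ge\beta$, define
$$\varepsilon=\frac{\beta-\delta}3,\qquad\psi=\frac S{1+\varepsilon^2},\qquad p_j=\frac{x_j-\beta}S,\qquad\Delta_j=U(x_j)-U(x_j-\varepsilon).$$
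A *plain offer* of $P_j$ gives full access on $P_j$ and none on other paths.

**Mechanism 2 (Random offers).** If $x_{\min}<\beta$, each user gets a plain offer of a uniformly random path. If $x_{\min}\ge\beta$, she gets such an offer with probability $1-\psi$. With the remaining probability $\psi$, her ticket independently draws $j,l\sim p$ and a uniform $r\in[0,1]$. If $j=l$, she gets a plain offer of that path. If $j\ne l$, she receives, for every $h$,

- $q_h=U(x_h)-(\delta-c_l)-\varepsilon r$ if she takes $P_l$;
- $q_h=U(x_h)-(\delta-c_j)-\varepsilon\Delta_l\mathbb 1\{h=l\}$ if she takes $P_j$;
- $q_h=0$ if she takes any other path.

These amounts are feasible because $U(x_h)\ge\beta>\delta+\varepsilon$. An offer takes $O(k)$ operations and uses only $c$, $U$ and the flow.

**Theorem III.2.** *Mechanism 2 has exactly one equilibrium flow with $x_{\min}>\delta$, and the welfare there is at least $(1-k\beta)SW^*$. If $\sigma>2k\delta$, there is no other equilibrium flow, so $PoA\ge1-k\beta$.*

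*Proof.* **Flows with $x_{\min}\ge\beta$.** Every user follows a plain offer. A two-path offer pays $u_i(x)-\delta-\varepsilon r$ on $P_l$ and $u_i(x)-\delta-\varepsilon w_{il}\Delta_l$ on $P_j$. Both payoffs are positive, so type $i$ takes $P_l$ with probability $w_{il}\Delta_l$ and $P_j$ otherwise.

Put $f_h=a_h\Delta_h$ and $\bar f=\sum_hp_hf_h$. Best responses place on $P_h$ the mass
$$B_h=\frac{1-\psi}k+\psi p_h(1+f_h-\bar f).$$
Using $x_h=\beta+Sp_h$ and $S=\psi(1+\varepsilon^2)$, we get
$$B_h-x_h=\psi\Big(\frac{\varepsilon^2}k+p_h(f_h-\bar f-\varepsilon^2)\Big).$$
Thus $x$ is an equilibrium flow exactly when every $p_h$ is positive and
$$f_h+\frac{\varepsilon^2}{kp_h}=\bar f+\varepsilon^2\quad\text{for all }h.\tag{4}$$
Averaging with weights $p_h$ shows that (4) holds whenever its left side is independent of $h$.

Let $\tilde U(t)=\varepsilon^{-1}\int_{t-\varepsilon}^tU$. This function is concave and continuously differentiable on $[\varepsilon,1]$, and $U(t-\varepsilon)\le\tilde U(t)\le U(t)$. The left side of (4) is the $h$-th partial derivative of
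$$\Psi(p)=\frac\varepsilon S\sum_ha_h\tilde U(\beta+Sp_h)+\frac{\varepsilon^2}k\sum_h\ln p_h.$$
This function is strictly concave and tends to $-\infty$ at the boundary of the simplex. So (4) has exactly one solution.

**Welfare.** Let $y=\beta\mathbf 1+Sx^*$. By (4), $f_h\le\bar f+\varepsilon^2$. Concavity then gives
$$\sum_ha_h\big(\tilde U(y_h)-\tilde U(x_h)\big)\le\frac S\varepsilon\sum_hf_h(x_h^*-p_h)\le\varepsilon.$$
By (1), $\tilde U(y_h)\ge\beta-\varepsilon+SU(x_h^*)$. Hence $G(x)\ge\beta-2\varepsilon+SG(x^*)$. Every payoff is at least $u_i(x)-\delta-\varepsilon$, and $\beta=\delta+3\varepsilon$. Welfare is therefore at least $SG(x^*)\ge S\cdot SW^*$.

**Flows with $x_{\min}<\beta$.** If $x_{\min}>\delta$, everyone follows her plain offer. The resulting flow is uniform, which contradicts $\beta<1/k$.

Suppose instead that an equilibrium has $x_{\min}\le\delta$. Types with $u_i(x)>\delta$ follow their offers and spread evenly, so their total mass is at most $k\delta$. Nobody takes a costly path that was not offered to her. Each costly path thus carries at most $1/k$, and the free paths together carry at least $1/k$.

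Let $x'$ be the normalized restriction of $x$ to the free paths. By (1), each type with $u_i(x)\le\delta$ has $u_i(x')\le k\delta$. Hence $\sigma\le G(x')\le2k\delta$. ∎

Scaling all costs by a positive factor leaves $\sigma$ unchanged. As that factor tends to zero, a non-monetary PoA tending to $1$ is therefore attainable if and only if $\sigma>0$. The rate is nearly optimal.

**Proposition III.3.** *Let $k\ge3$ and $0<\delta\le1/(16k)$. There is an instance with $\sigma=1/4$ in which every equilibrium of every non-monetary mechanism has welfare at most $(1-(k-2)\delta)SW^*$.*

*Proof.* Let $U(t)=t$ and $c_j=\delta$ for $j<k$. Take types $W_j=e_j$ with $\eta_1=1/2$, $\eta_k=1/4$, and $\eta_j=\mu=1/(4(k-2))\ge4\delta$ otherwise. Then $SW^*=1/2-\delta$.

In equilibrium, if $x_j<\delta$, all of type $j$ takes $P_k$, because any other path pays her a negative amount. In particular $x_k\ge\delta$. Let $n$ count the indices $1<j<k$ with $x_j<\delta$. Then $x_k\ge\max\{\delta,n\mu\}\ge(1+3n)\delta$. Since $3(1/4-\delta)\ge1/2$,
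$$\begin{aligned}SW^*-SW(x)&=\big(\tfrac12-\mu\big)\sum_{1<j<k}x_j+\big(\tfrac14-\delta\big)x_k\\&\ge(k-2)\delta\big(\tfrac12-\mu\big)+\delta\big(\tfrac14-\delta\big)\\&=\tfrac12(k-2)\delta-\delta^2\ \ge\ (k-2)\delta\,SW^*.\end{aligned}$$
Welfare is at most $SW(x)$, which proves the claim. ∎

## IV. New Monetary Mechanism: Side Payments with Two Service Tiers

### A. Warm-up: Side Payments Alone

The following payment rule is in the spirit of [2]–[4].

**Lemma IV.1.** *For a target flow $y$, charge users of $P_j$*
$$t_j(x)=c\cdot x-c_j+(x_j-y_j)-\sum_lx_l(x_l-y_l).\tag{5}$$
*These payments satisfy BB. The flow $y$ is the only one at which all used paths minimize $c_j+t_j(x)$. At $y$, this total cost equals $c\cdot y$ on every path.*

*Proof.* Direct summation gives $\sum_jx_jt_j(x)=0$. Total costs are ordered as the numbers $x_j-y_j$ are. If $x\ne y$, some used path has $x_j>y_j$ and another path has $x_l<y_l$, so the latter is cheaper. The last claim follows by substitution. ∎

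It remains to choose a target that satisfies IR. Put
$$\rho=\frac{1-(k-1)\delta}{1-\delta^2},\qquad b=\frac\delta{1+\delta},\qquad\text{so that}\quad1-kb=\rho(1-\delta).$$

**Mechanism 3 (Side payments).** Define the flows $v^l=(1-kb)e_l+b\mathbf 1$ for $l<k$, and $v^k=e_k$. Given a flow $z$, grant full access and apply (5) with $y=\sum_lz_lv^l$.

**Theorem IV.2.** *For $\delta<1/(k-1)$, Mechanism 3 satisfies IR, IC and BB, and its unique equilibrium flow has welfare at least $\rho\,SW(z)$. With $z=x^*$ it has $PoA\ge\rho$. No payment-only mechanism satisfying IR and BB guarantees more than $\rho$, even at its best equilibrium.*

*Proof.* The case $\delta=0$ is immediate, so assume $\delta>0$. Then $\rho<1$.

**Guarantee.** Consider the convex cone
$$\mathcal C=\{v\ge0:v_j\ge c\cdot v\text{ for all }j\}.$$
By (1), every flow $v\in\mathcal C$ satisfies $u_i(v)\ge c\cdot v$ for all $i$.

We claim that $v^l$ and $v^l-\rho e_l$ lie in $\mathcal C$. This is clear for $l=k$. For $l<k$, the entries of $v^l$ are at least $b$, and $c\cdot v^l\le\delta(1-b)=b$. The entries of $v^l-\rho e_l$ are at least
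$$b-\rho\delta=\frac{(k-2)\delta^2}{1-\delta^2}\ge0,$$
and its cost is at most $\delta(1-b-\rho)=b-\rho\delta$. This proves the claim.

It follows that $y\in\mathcal C$, which gives IR by Lemma IV.1. It also follows that $y=\rho z+(1-\rho)y'$ for a flow $y'\in\mathcal C$. As $SW(y')\ge0$, concavity gives $SW(y)\ge\rho\,SW(z)$.

**Optimality.** Let $U(t)=t$, let $c_j=\delta$ for $j<k$, and take the $k$ types $W_j=e_j$. Everyone has full access, so IC forces all types to have the same expected total cost. By BB, that cost is $C=\delta(1-x_k)$.

IR gives $x_j\ge C$ for every $j$. For $j=k$ this says $1-x_k\le1/(1+\delta)$. Type 1 therefore receives
$$x_1-C\le1-x_k-(k-1)C\le\frac{1-(k-1)\delta}{1+\delta}.$$
The other types receive at most $1$, and $SW^*\ge\eta_1-\delta$. Let $\eta_1\to1$. ∎

Mechanisms 1 and 3 need only an approximate optimum. Given $a$, greedy allocation with a heap finds the best flow $z$ in multiples of $1/N$, for $N\ge k$, in $O(N\log k)$ operations. Round $(1-k/N)x^*$ up to this grid and put the leftover mass on $P_k$. This shows that $SW(z)\ge(1-k/N)SW^*-\delta k/N$. For $\delta\le1/(2k)$, (2) then gives $SW(z)\ge(1-2k/N)SW^*$. Any fixed accuracy thus takes $O(k\log k)$ operations, as in [1].

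### B. General Case: Payments Combined with Access Restriction

Mechanism 3 distorts the flow until every user can afford an equal share of its cost. We now keep the flow almost optimal and collect its cost from the users who value it most. To do so we need a price that raises enough revenue while excluding very little value.

For the next three statements, assume $0<\delta\le1/(4k^2)$ and put
$$g=\frac1k-\delta,\qquad\Lambda=\frac{\ln(1/g)}{\ln(g/(2\delta))}.$$
Then $g\ge7/(8k)$, so $g^2\ge2\delta$.

**Lemma IV.3.** *Let $v\in[0,1]$ be a random variable with $\mathbb Ev>g$. Put $R(p)=p\Pr(v\ge p)$ and $D(p)=\mathbb E[v\,\mathbb 1\{v<p\}]$. There is a price $p\in(0,1)$ with*
$$\Pr(v=p)=0,\qquad R(p)>\delta,\qquad D(p)<\Lambda R(p).$$

*Proof.* Let $\mu=\mathbb Ev$ and $\lambda=\ln(1/\mu)/\ln(1/(2\delta))$. Then $0\le\lambda<1/2$ and $\lambda/(1-\lambda)<\Lambda$.

The function $I(p)=\mathbb E\min\{v,p\}=R(p)+D(p)$ is continuous, with left derivative $\Pr(v\ge p)$. Put $F(p)=I(p)p^{\lambda-1}$. Since
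$$F(2\delta)\le(2\delta)^\lambda=\mu=F(1),$$
the maximum of $F$ on $[2\delta,1]$ is attained at some $p>2\delta$. The left derivative of $F$ is nonnegative there, which means $R(p)\ge(1-\lambda)I(p)$. Moreover,
$$I(p)\ge\mu p^{1-\lambda}\ge\mu(2\delta)^{1-\lambda}=2\delta.$$
Hence $R(p)>\delta$ and $D(p)\le\frac\lambda{1-\lambda}R(p)<\Lambda R(p)$. Both $R$ and $D$ are left-continuous, so we can lower $p$ slightly to avoid the countably many atoms of $v$. ∎

The platform learns the distribution of values from reports. To make truth-telling strictly optimal, it pays a quadratic score [8] in a tiny amount of access. Small perturbations of this kind are the idea behind virtual implementation [9].

**Mechanism 4 (Two tiers).** Each user chooses a path, a tier (basic or premium) and a report $r$ of her weight vector. Put $\varepsilon=\delta^2$.

1. Compute an optimal flow $z$ for the reported population, and set $y=(1-\varepsilon)z+\varepsilon\mathbf 1/k$.
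2. Apply Lemma IV.3 to $v=(1-\varepsilon)\sum_lr_lU(y_l)$, where $r$ is a random report. With the resulting price $p$, set $h=c\cdot y/R(p)\in[0,1)$.
3. Charge (5) with target $y$. Charge each premium user a further $hp$, and refund these fees equally to all users.
4. With $\tau=1$ for premium users and $\tau=1-h$ for basic users, grant
$$q_l=(1-\varepsilon)\tau U(x_l)+\varepsilon x_{\min}\big(1-\tfrac12\|r-e_l\|_2^2\big).$$

Step 2 is valid for any reports. Indeed, concavity and (2), applied to the reported population, give
$$\mathbb Ev\ge(1-\varepsilon)SW(y)\ge(1-\delta^2)(g+\delta/k)>g.$$
Step 4 is feasible because $x_{\min}\le U(x_l)$ and $\|r-e_l\|_2^2\le2$.

**Proposition IV.4.** *For $0<\delta\le1/(4k^2)$, Mechanism 4 satisfies IR, IC and BB. Reports are truthful in every equilibrium, and*
$$PoA\ge1-\frac{\delta(\Lambda+2\delta)}g.$$

*Proof.* BB holds by construction. A user's payoff is additively separable in her path, tier and report. By Lemma IV.1, every equilibrium has $x=y$, and hence $x_{\min}>0$. The identity
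$$\sum_lw_{il}\|r-e_l\|_2^2=\|r-W_i\|_2^2+1-\|W_i\|_2^2$$
then makes $r=W_i$ the unique best report. So $z$ is optimal for the true population.

Premium service changes the payoff of a user with value $v$ by $h(v-p)$. If $h>0$, exactly the users with $v>p$ buy it, and the refund is $hR(p)=c\cdot y$. If $h=0$, the tiers coincide and $c\cdot y=0$. Conversely, these reports and tier choices, together with the flow $y$, form an equilibrium.

After the refund, a basic user's total cost is zero. This gives IR. Welfare is at least
$$(1-\varepsilon)G(y)-hD(p)-c\cdot y\ \ge\ SW(y)-\varepsilon-\Lambda\delta\ \ge\ SW^*-2\varepsilon-\Lambda\delta,$$
where the last step uses concavity and (2). Divide by $SW^*\ge g$. ∎

We now bound what any mechanism can do. Let $1-\ell(k,\delta)$ be the supremum of the PoA guarantees of IR, IC and BB mechanisms over all instances with $k$ paths and costs at most $\delta$. The number of types is unrestricted, and the mechanism may be tailored to the instance. The next proof applies the standard information-rent argument [7] to a truncated Pareto population.

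**Lemma IV.5.** *Let $1/k<\alpha<1$ and $0<\theta_0<\delta$. Suppose that*
$$K=\frac{\ln(1/\theta_0)}{\ln(1/\alpha)}>1,\qquad\kappa=1-\frac{\delta+1/k}\alpha>0.$$
*Then*
$$\ell(k,\delta)\ge\frac{(\delta-\theta_0)(1-1/K)}{\alpha\max\{K,2/\kappa\}}.$$
*The bound holds even if mechanisms are judged by their best equilibrium.*

*Proof.* **The instance.** Let $U(t)=t$, $c_1=\delta$ and $c_j=0$ for $j\ge2$. Fix a large $n$ and put $\pi=\alpha^{1/n}$. For $i=0,\dots,n$, type $i$ has weight $\theta_i=\theta_0^{1-i/n}$ on $P_1$ and $(1-\theta_i)/(k-1)$ on each other path. Its mass is $\eta_i=\pi^i(1-\pi)$ for $i<n$, and $\eta_n=\alpha$.

For $i<n$, the types above $i$ have total mass $\pi^{i+1}$, and
$$\pi^{i+1}(\theta_{i+1}-\theta_i)=K_n\eta_i\theta_i,\qquad K_n=\frac{\theta_0^{-1/n}-1}{\alpha^{-1/n}-1}\to K.\tag{6}$$
Let $\mu=\sum_i\eta_i\theta_i$. Summing (6) over $i<n$ gives $\mu-\theta_0=K_n(\mu-\alpha)$. Once $K_n>1$, it follows that
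$$\alpha\le\mu\le\frac\alpha{1-1/K_n}.\tag{7}$$
Each free path has average weight $a=(1-\mu)/(k-1)\le1/k$. Therefore $\mu-\delta-a\ge\kappa\mu>0$ and $SW^*=\mu-\delta$.

**The loss.** Consider any equilibrium of an IR and BB mechanism, and put $s=1-x_1$. For type $i$, use the following notation:

- $V_i$ is her expected payoff;
- $1-s-d_i$, with $d_i\ge0$, is her expected amount from $P_1$;
- $o_i\le s/(k-1)$ is the average of her expected amounts from the other paths.

Put $D=\sum_i\eta_i\theta_id_i$. By BB,
$$\sum_i\eta_iV_i\le\mu(1-s)-D+as-\delta(1-s).$$
So the loss $L=SW^*-\sum_i\eta_iV_i$ satisfies
$$L\ge D+\kappa\mu s.\tag{8}$$

**Information rents.** Type $i+1$ can copy type $i$ on every ticket. Hence
$$V_{i+1}-V_i\ge(\theta_{i+1}-\theta_i)(1-s-d_i-o_i)\ge(\theta_{i+1}-\theta_i)(1-2s-d_i).$$
Using $V_0\ge0$ and (6), we obtain
$$\sum_i\eta_iV_i=V_0+\sum_{i<n}\pi^{i+1}(V_{i+1}-V_i)\ge(\mu-\theta_0)(1-2s)-K_nD.$$
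The left side is at most $\mu-\delta$. Together with (8), this gives
$$\delta-\theta_0\le2\mu s+K_nD\le\max\{K_n,2/\kappa\}\,L.$$
Since $SW^*\le\mu$, the relative loss is at least $L/\mu$. Apply (7) and let $n\to\infty$. ∎

The two bounds match, which gives our main result.

**Theorem IV.6.** *For every fixed $k\ge2$,*
$$\ell(k,\delta)=(k\ln k+o(1))\,\frac\delta{\ln(1/\delta)}\qquad(\delta\to0),$$
*and Mechanism 4 attains this rate without prior knowledge of the preferences. Moreover, with absolute implied constants,*
$$\ell(k,\delta)=\Theta\Big(\frac{k\delta\ln k}{\ln(1/\delta)}\Big)\qquad\text{for all }k\ge2\text{ and }0<\delta\le1/k.$$

*Proof.* **Fixed $k$.** As $\delta\to0$, we have $g\to1/k$ and $\Lambda\sim\ln k/\ln(1/\delta)$. Proposition IV.4 gives the upper bound.

For the lower bound, fix $\alpha\in(1/k,1)$ and take $\theta_0=\delta/\ln(1/\delta)$ in Lemma IV.5. Then $K\sim\ln(1/\delta)/\ln(1/\alpha)\to\infty$, while $\kappa$ has a positive limit. Hence
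$$\liminf_{\delta\to0}\frac{\ell(k,\delta)\ln(1/\delta)}\delta\ge\frac{\ln(1/\alpha)}\alpha.$$
Let $\alpha$ decrease to $1/k$.

**Uniform upper bound.** If $\delta\ge k^{-4}$, Theorem IV.2 gives
$$\ell(k,\delta)\le k\delta\le\frac{4k\delta\ln k}{\ln(1/\delta)}.$$
If $\delta<k^{-4}$, Proposition IV.4 applies. In this range $g\ge1/(2k)$ and $g/(2\delta)\ge(2\delta)^{-1/2}\ge\delta^{-1/4}$, so $\Lambda\le8\ln k/\ln(1/\delta)$. Also $2\delta\le\ln k/\ln(1/\delta)$, because $\delta<1/16$. Thus $\ell(k,\delta)\le18k\delta\ln k/\ln(1/\delta)$.

**Uniform lower bound.** For $\delta\le1/(8k)$, take $\alpha=3/(2k)$ and $\theta_0=\delta^2$. Then $K\ge2$ and $\kappa\ge1/4$, so $\max\{K,2/\kappa\}\le4K$. Lemma IV.5 gives
$$\ell(k,\delta)\ge\frac\delta{16\alpha K}=\frac{k\delta\ln(2k/3)}{48\ln(1/\delta)},$$
and $\ln(2k/3)\ge\frac25\ln k$ for $k\ge2$. For $1/(8k)<\delta\le1/k$, use $\ell(k,\delta)\ge\ell(k,\delta/8)$ and $\ln(8/\delta)\le4\ln(1/\delta)$. ∎

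## V. Concluding Remarks

In the small-cost regime of [1], side payments recover almost all of the optimal welfare. Information restriction does so exactly when every unregulated equilibrium has positive welfare. We found the exact worst-case ratio for payments and the sharp asymptotic loss for arbitrary mechanisms.

Two questions remain open. For non-monetary mechanisms, the coefficient of $\delta$ in the optimal loss is known only to lie between $k-2$ and $k$. Our mechanisms for unknown preferences also rely on each user being negligible, and we have not determined how large a finite population must be to approach the same guarantees.
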